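# A Short Proof of Quadratic Convergence for the Complex Remez Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Tang's theorem that his Remez algorithm for linear complex Chebyshev approximation converges quadratically in sweeps. The proof works under Tang's assumptions of uniqueness, smoothness, nondegeneracy and concavity, for every run whose lower bounds do not become permanently constant. This includes every run with positive weights. The rate comes from reflecting one iterate in another, with no estimate of how fast the extreme points or their angles converge. An example shows that some condition on the run is needed. Under the lexicographic exchange rule, the four assumptions suffice.

## 1. Introduction

Why should an algorithm that changes only one of its $n+1$ points at a time square its error every $n+1$ steps? For real approximation, an answer is given in Powell's book [6, Chapter 9]; Veidinger [9] had treated the Remez algorithm earlier. Tang [8] carried the one-point exchange to the complex plane by attaching an angle to each point, and his method is still used to compute Chebyshev polynomials [4]. The main theorem of [8] asserts quadratic convergence in sweeps of $n+1$ iterations. That paper states the theorem without printing a proof, and refers to the thesis [7] for the details of its analysis.

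The natural approach is to follow each extreme point of the error, together with its angle, as the approximant varies. We show that this is unnecessary. Near each optimal extreme point, the error is bounded above by an affine function of the coefficients plus a quadratic term. We apply this bound at the reflection of one iterate in another, and the rate follows from a single chain of inequalities.

Sections 2 and 3 fix the notation and recall the algorithm. The proof occupies Sections 4 and 5, and uses only compactness and linear algebra.

The remaining sections are not needed for the proof. Tang proves convergence for runs with positive weights, and does not say whether this hypothesis remains in force in his main theorem. We use a weaker hypothesis. Section 6 shows that it is necessary and can fail, and Section 7 shows that a standard tie-breaking rule guarantees it. Section 8 compares our argument with earlier ones.

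## 2. Formulation

Let $f,\varphi_1,\dots,\varphi_n$ be continuous complex-valued functions on $[0,1]$. For $\lambda\in\mathbb R^n$ put
$$E(\lambda,t):=f(t)-\sum_{\nu=1}^n\lambda_\nu\varphi_\nu(t).$$
Norms of functions are maximum norms, and norms of vectors are Euclidean.

**Problem P.** Find $\lambda^*\in\mathbb R^n$ that minimizes $\|E(\lambda,\cdot)\|$.

We write $h^*$ for the minimum. A *node* is a pair $s=(t,\alpha)$ in the compact set $[0,1]\times(\mathbb R/2\pi\mathbb Z)$. We say that $s$ *lies over* a set $I$ if $t\in I$. Define
$$L(\lambda,s):=\operatorname{Re}\big(E(\lambda,t)e^{-i\alpha}\big),\qquad c(s):=L(0,s),$$
$$v(s):=\big[1,\operatorname{Re}(\varphi_1(t)e^{-i\alpha}),\dots,\operatorname{Re}(\varphi_n(t)e^{-i\alpha})\big]^T.$$
Then $L$ is affine in $\lambda$, its maximum over $s$ is $\|E(\lambda,\cdot)\|$, and for every real $h$,
$$L(\lambda,s)-h=c(s)-[h,\lambda^T]\,v(s).\tag{1}$$

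Let $\mathbf e:=[1,0,\dots,0]^T$. A *reference* is a list of nodes $s_1,\dots,s_{n+1}$ such that the matrix $A:=[v(s_1),\dots,v(s_{n+1})]$ is nonsingular and the *weights* $r:=A^{-1}\mathbf e$ are nonnegative. The weights sum to 1. By (1), a reference determines a unique pair $(h,\lambda)$ with $L(\lambda,s_j)=h$ for all $j$. Since $Ar=\mathbf e$, the sum $\sum_j r_jL(\mu,s_j)$ does not depend on $\mu$. Hence
$$\sum_j r_jL(\mu,s_j)=h\qquad\text{for all }\mu\in\mathbb R^n.\tag{2}$$
Taking $\mu=\lambda^*$ gives $h\le h^*$.

## 3. The Algorithm

We state Tang's algorithm with stopping threshold zero.

*Step 0.* Choose a reference and set $k=0$.

*Step 1.* Compute the pair $(h^{(k)},\lambda^{(k)})$ of the current reference, and a node $x^{(k)}$ with
$$L(\lambda^{(k)},x^{(k)})=\|E(\lambda^{(k)},\cdot)\|\ge h^*.\tag{3}$$
Stop if the *gap* $\gamma_k:=\|E(\lambda^{(k)},\cdot)\|-h^{(k)}$ is zero.

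*Step 2.* Replace one node by $x^{(k)}$ so that the result is a reference. Increase $k$ and return to Step 1.

Step 2 can always be carried out by the ratio test of the simplex method. The entries of $d:=A^{-1}v(x^{(k)})$ sum to 1, and one discards a node that minimizes $r_j/d_j$ among those with $d_j>0$.

A run that stops has solved Problem P, so *we consider only infinite runs*. We write $s_j^{(k)}$, $r^{(k)}$ and $A_k$ for the nodes, weights and matrix of the $k$th reference. An inserted node counts as new even if it has appeared before.

The function $g_l(s):=L(\lambda^{(l)},s)-h^{(l)}$ vanishes on the $l$th reference and equals $\gamma_l$ at $x^{(l)}$. By (2),
$$h^{(k)}-h^{(l)}=\sum_j r_j^{(k)}g_l(s_j^{(k)})\qquad\text{for all }k,l.\tag{4}$$
In particular, $h^{(l+1)}-h^{(l)}$ equals $\gamma_l$ times the weight given to $x^{(l)}$. Thus
$$\sigma_k:=h^*-h^{(k)}$$
is nonincreasing, and $0\le\sigma_k\le\gamma_k$.

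We say that a run *stalls* if $h^{(k)}$ is constant from some index on. A run with $r^{(k)}>0$ for all $k$ does not stall, because its $h^{(k)}$ increase strictly.

## 4. Convergence

The idea is to examine the youngest node whose weight is not negligible.

**THEOREM 1.** *If the run does not stall, then $\liminf\gamma_k=0$, and hence $h^{(k)}\to h^*$.*

*Proof.* Suppose instead that $\gamma_k\ge\gamma>0$ for all $k$. The sequence $h^{(k)}$ is bounded, so there is a constant $B$ with
$$|g_l(s)|\le\gamma_l+2|h^{(l)}|\le B\gamma_l\qquad\text{for all }l,s.\tag{5}$$
List the nodes of each reference by age, oldest first. Choose an infinite set $N$ of indices along which $r^{(k)}$ tends to a limit $r$, and let $j$ be the last index with $r_j>0$.

Let $k\in N$ be large. If $s_j^{(k)}$ is not an initial node, it was inserted as $x^{(l)}$ for some $l<k$. The older nodes $s_1^{(k)},\dots,s_{j-1}^{(k)}$ belong to the $l$th reference, so $g_l$ vanishes on them. By (4) and (5),
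$$h^{(k)}-h^{(l)}\ge\gamma_l\Big(r_j^{(k)}-B\sum_{\nu>j}r_\nu^{(k)}\Big)\ge\tfrac12\gamma r_j.$$
Since the sequence $h^{(k)}$ converges, this bounds $l$ independently of $k$.

The first $j$ nodes therefore come from a fixed finite set. After thinning $N$, they are the same nodes $s_1,\dots,s_j$ for all $k\in N$. Passing to the limit in $A_kr^{(k)}=\mathbf e$ gives $\sum_{\nu\le j}r_\nu v(s_\nu)=\mathbf e$. This says that $A_kr=\mathbf e$, so $r^{(k)}=r$ for every $k\in N$. By (2), $h^{(k)}=\sum_{\nu\le j}r_\nu c(s_\nu)$ is constant on $N$. The sequence is monotone, so the run stalls, a contradiction. ∎

## 5. Quadratic Convergence

The assumptions of [8] are the following.

*Uniqueness.* Problem P has only one solution $\lambda^*$.

*Smoothness.* The functions $f,\varphi_1,\dots,\varphi_n$ are of class $C^2$. For each $\lambda$, both partial derivatives of $L(\lambda,(t,\alpha))$ in $t$ and $\alpha$ vanish at every maximizing node.

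*Nondegeneracy.* The function $|E(\lambda^*,\cdot)|$ equals $h^*$ at exactly $n+1$ points $t_j^*$. The nodes $s_j^*:=(t_j^*,\arg E(\lambda^*,t_j^*))$ form a reference, with matrix $A_*$ and strictly positive weights $r^*$.

*Concavity.* At each $t_j^*$, the function $|E(\lambda^*,\cdot)|$ has zero first derivative and negative second derivative.

Nondegeneracy forces $h^*>0$, since otherwise every point would be extreme.

**THEOREM 2.** *Let the four assumptions hold, and suppose the run does not stall (for instance, suppose $r^{(k)}>0$ for all $k$). Then $\sigma_k\to0$, and there are constants $K$ and $M$ such that for all $k\ge K$,*
$$\|\lambda^*-\lambda^{(k)}\|\le M\sigma_k,\qquad \frac{\|E(\lambda^{(k)},\cdot)\|-h^{(k)}}{h^{(k)}}\le M\sigma_k,\qquad \sigma_{k+n+1}\le M\sigma_k^2.$$

We need two lemmas. The first concerns only the approximation problem. Put $L_j(\lambda):=L(\lambda,s_j^*)$.

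**LEMMA 1.** *Under the four assumptions, there are disjoint neighborhoods $I_j$ of the points $t_j^*$ in $[0,1]$ and a constant $C$ such that*
$$L(\lambda,s)\le L_j(\lambda)+C\|\lambda-\lambda^*\|^2\qquad\text{for all }\lambda\in\mathbb R^n\text{ and all }s\text{ over }I_j.\tag{6}$$

*Proof.* Write $E_*:=E(\lambda^*,\cdot)$, $p:=E(\lambda,\cdot)-E_*$, $u:=\|\lambda-\lambda^*\|$ and $\tau:=|t-t_j^*|$. By Concavity, we can choose the $I_j$ and $\kappa>0$ so that
$$|E_*(t)|^2\le h^{*2}-\kappa\tau^2\qquad\text{on }I_j.\tag{7}$$
For some constant $D$, we have $|p|^2\le Du^2$, and $\operatorname{Re}(\overline{E_*}\,p)$ is Lipschitz with constant $Du$. The value of $\operatorname{Re}(\overline{E_*}\,p)$ at $t_j^*$ is $h^*(L_j(\lambda)-h^*)$. So for $t\in I_j$,
$$\begin{aligned}2h^*|E(\lambda,t)|&\le h^{*2}+|E_*(t)+p(t)|^2\\&\le 2h^*L_j(\lambda)-\kappa\tau^2+2Du\tau+Du^2\\&\le 2h^*L_j(\lambda)+(D^2/\kappa+D)\,u^2.\end{aligned}$$
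Since $L(\lambda,s)\le|E(\lambda,t)|$, this proves (6). ∎

**LEMMA 2.** *Assume Nondegeneracy, and let $\sigma_k\to0$. Then the nodes of each reference can be numbered so that $s_j^{(k)}\to s_j^*$ for every $j$. Moreover, $\|\lambda^{(k)}-\lambda^*\|=O(\sigma_k)$ and $\gamma_k=O(\sigma_k)$.*

*Proof.* The function $\delta(s):=h^*-L(\lambda^*,s)$ is nonnegative and vanishes only at the nodes $s_j^*$. By (2),
$$\sum_j r_j^{(k)}\delta(s_j^{(k)})=\sigma_k.\tag{8}$$
Let $(s_j,r_j)_{j=1}^{n+1}$ be any limit point of the references and their weights. Then $\sum r_jv(s_j)=\mathbf e$, and by (8) every $s_j$ with $r_j>0$ is one of $s_1^*,\dots,s_{n+1}^*$. But $\mathbf e$ has only one representation in the columns of $A_*$, and it uses all of them. So the $s_j$ are a permutation of the $s_j^*$. The first claim follows by compactness.

Consequently $A_k^{-1}\to A_*^{-1}$ and $r^{(k)}\to r^*>0$. Now (8) gives $\delta(s_j^{(k)})=O(\sigma_k)$ for each $j$. By (1),
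$$\big[\sigma_k,(\lambda^*-\lambda^{(k)})^T\big]A_k=\big[\delta(s_1^{(k)}),\dots,\delta(s_{n+1}^{(k)})\big],$$
so $\|\lambda^{(k)}-\lambda^*\|=O(\sigma_k)$. Finally,
$$\gamma_k\le\sigma_k+\|E(\lambda^{(k)},\cdot)-E(\lambda^*,\cdot)\|=O(\sigma_k).\qquad∎$$

*Proof of Theorem 2.* Theorem 1 gives $\sigma_k\to0$. Since $h^{(k)}\to h^*>0$, Lemma 2 gives the first two inequalities. It also gives a constant $C'$ with the following property for all large $k$: each reference of index $l\ge k$ has exactly one node over each $I_j$, and
$$\|\lambda^{(l)}-\lambda^*\|\le\rho:=C'\sigma_k.$$

Each of the $n+2$ iterations $k,\dots,k+n+1$ discards a node, and the $k$th reference has only $n+1$ nodes. Hence some iteration $l\le k+n+1$ discards a node $x^{(m)}$ with $k\le m<l$. Its replacement $x^{(l)}$ must lie over the same $I_j$.

Reflect $\lambda^{(l)}$ in $\lambda^{(m)}$:
$$\mu:=2\lambda^{(m)}-\lambda^{(l)},\qquad\|\mu-\lambda^*\|\le3\rho.$$
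The node $x^{(m)}$ belongs to the $l$th reference, and it maximizes $L(\lambda^{(m)},\cdot)$. Since $L$ and $L_j$ are affine in $\lambda$,
$$\begin{aligned}
h^{(l)}=L(\lambda^{(l)},x^{(m)})&=2L(\lambda^{(m)},x^{(m)})-L(\mu,x^{(m)})\\
&\ge 2L_j(\lambda^{(m)})-L_j(\mu)-9C\rho^2&&\text{by maximality and (6)}\\
&=L_j(\lambda^{(l)})-9C\rho^2\\
&\ge L(\lambda^{(l)},x^{(l)})-10C\rho^2&&\text{by (6)}\\
&\ge h^*-10C\rho^2&&\text{by (3)}.
\end{aligned}$$
Therefore $\sigma_{k+n+1}\le\sigma_l\le10\,C\,C'^2\sigma_k^2$. ∎

## 6. Remarks on the Assumptions

**6.1. What the Proof Uses.** Uniqueness is never invoked. Smoothness and Concavity enter only through (7) and the Lipschitz continuity of $f,\varphi_1,\dots,\varphi_n$. Theorem 2 therefore holds, for runs that do not stall, under Nondegeneracy and these two properties. In particular, extreme points at endpoints or corners need no separate argument, provided (7) holds there. For a closed curve, one may identify 0 with 1 and measure $\tau$ on the circle.

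**6.2. Stalling.** Under the four assumptions, the conclusion of Theorem 2 fails for every run that stalls. Indeed, suppose $\sigma_k$ is eventually constant. If the constant is positive, then $\gamma_k\ge\sigma_k$ does not tend to zero. If it is zero, Lemma 2 gives $\gamma_k=0$ for large $k$, and the run would have stopped. Thus Theorem 2 covers exactly the runs for which its conclusion is true.

Stalling can occur. The following example is built from a member of the Hall–McKinnon family of cycling linear programs [3].

*Example.* Let $n=2$. Take smooth bumps $0\le\beta_j\le1$, for $j=0,\dots,6$, with disjoint supports in $(0,1)$. Let $\beta_j$ equal 1 at a single point $t_j$, with $\beta_j''(t_j)<0$. Put $f=\sum f_j\beta_j$ and $(\varphi_1,\varphi_2)=\sum\psi_j\beta_j$, with these data:

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $f_j$ | 12 | 12 | 12 | 15 | 14 | 0 | 11 |
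| $\psi_j$ | (0,0) | (3,0) | (0,1) | (3,−9) | (1,−2) | (−6,9) | (−1,1) |

For every $\lambda$, the maximum of $|E(\lambda,\cdot)|$ is attained only among the $t_j$, and the errors at $t_2,t_4,t_6$ sum to 37. These three errors are equal only for $\lambda=(1,-1/3)$. There the errors at $t_0,t_1,t_3,t_5$ are $12,9,9,9$. So this $\lambda$ is the unique solution, $h^*=37/3$, and the three optimal weights equal $1/3$. All four assumptions hold.

Now use the nodes $(t_j,0)$, and count the indices $1,\dots,6$ cyclically. The determinants $\det(\psi_j,\psi_{j+1})$ are alternately $3$ and $-3$. So each set $\{0,j,j+1\}$ is a reference, with weights $(1,0,0)$ and $h=12$. Also, $\psi_{j+2}$ has coefficient 1 on $\psi_j$ in the basis $\psi_j,\psi_{j+1}$. Hence the ratio test allows node $j+2$ to replace node $j$. The table shows that node $j+2$ is the one selected in Step 1.

| Reference | $\lambda$ | Errors at $t_1,\dots,t_6$ |
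|---|---|---|
| 0, 1, 2 | (0, 0) | 12, 12, **15**, 14, 0, 11 |
| 0, 2, 3 | (1, 0) | 9, 12, 12, **13**, 6, 12 |
| 0, 3, 4 | (4, 1) | 0, 11, 12, 12, **15**, 14 |
| 0, 4, 5 | (2, 0) | 6, 12, 9, 12, 12, **13** |
| 0, 5, 6 | (−1, −2) | **15**, 14, 0, 11, 12, 12 |
| 0, 6, 1 | (0, −1) | 12, **13**, 6, 12, 9, 12 |

This run cycles forever with $h^{(k)}=12<h^*$. So Tang's theorem needs either a hypothesis on the run or a rule for breaking ties.

## 7. A Rule That Prevents Stalling

We use the lexicographic rule of Dantzig, Orden and Wolfe [1]. Let $R_j$ be the rows of $A_k^{-1}[\mathbf e,A_0]$. Among the indices with $d_j>0$, discard the node for which $R_j/d_j$ is lexicographically least. The first entry of $R_j$ is $r_j$, so this refines the ratio test.

No two rows are proportional, so the choice is unique. The new rows are $R_j/d_j$ and $R_\nu-d_\nu R_j/d_j$ for $\nu\ne j$. The rows are lexicographically positive at $k=0$, and these formulas show that they remain so.

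**THEOREM 3.** *Under the lexicographic rule, every infinite run has $\liminf\gamma_k=0$. If the four assumptions hold, every such run satisfies the conclusion of Theorem 2.*

*Proof.* For $b\in\mathbb R^{n+1}$, put $q^{(k)}:=A_k^{-1}b$ and
$$z_k:=[h^{(k)},\lambda^{(k)T}]\,b=\sum_jq_j^{(k)}c(s_j^{(k)}).$$
By (1), the identity (4) generalizes to
$$z_k-z_l=\sum_j q_j^{(k)}g_l(s_j^{(k)}).\tag{9}$$
Taking $k=l+1$ shows that the row $[h^{(l)},\lambda^{(l)T}][\mathbf e,A_0]$ increases by $\gamma_l$ times a lexicographically positive row at each iteration. Let $b$ be the first column of $[\mathbf e,A_0]$ for which $z_k$ is not eventually constant. Then $z_k$ is eventually nondecreasing.

Suppose that $\gamma_k\ge\gamma>0$ for all $k$, so that (5) holds. For some constant $C_1$,
$$\|q^{(k)}\|\ge1/C_1,\qquad|z_k|\le C_1\|q^{(k)}\|,\qquad|z_l|\le C_1\gamma_l.$$
The first two bounds hold because $v$ and $c$ are bounded and $b\neq0$. The third follows from (5) and (9) with $k=0$.

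Order the nodes by age. Choose an infinite set $N$ along which $q^{(k)}/\|q^{(k)}\|\to q$ and $1/\|q^{(k)}\|\to\theta$. Let $j$ be the last index with $q_j\ne0$. If $k\in N$ is large and $s_j^{(k)}$ was inserted as $x^{(l)}$, then (5) and (9) give, as in Theorem 1,
$$|z_k-z_l|\ge\tfrac12|q_j|\,\|q^{(k)}\|\,\gamma_l.\tag{10}$$

We claim that $l$ is bounded. Otherwise, pass to a subsequence on which $l\to\infty$. By (10), the sequence $z_k$ does not converge, so it tends to $+\infty$. Then eventually $0\le z_k-z_l\le C_1\|q^{(k)}\|$, and (10) bounds $\gamma_l$. This in turn bounds $z_l$, which is impossible.

After thinning $N$, the first $j$ nodes are thus fixed nodes $s_1,\dots,s_j$. Passing to the limit gives $\sum_{\nu\le j}q_\nu v(s_\nu)=\theta b$, that is, $A_kq=\theta b$ for $k\in N$. Hence $\theta\ne0$ and $q^{(k)}=q/\theta$. So $z_k$ is constant on $N$, and therefore eventually constant. This contradicts the choice of $b$.

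Thus $\liminf\gamma_k=0$ and $\sigma_k\to0$. Under the four assumptions, Lemma 2 shows that $\sigma_k$ cannot be eventually zero in an infinite run. So the run does not stall, and Theorem 2 applies. ∎

## 8. Comparison with Earlier Proofs

**8.1. Convergence.** For positive weights, Theorem 1 is due to Tang [7], [8], who notes that Laurent and Carasso [5] had given almost the same proof for a more general algorithm. According to [4], Fischer and Modersitzki [2] also give a simple proof. We have not been able to consult the proofs in [2], [5] and [7], and we claim no priority for the argument of Section 4. It is included so that no part of Theorem 2 rests on a citation.

**8.2. The Rate.** Tang describes his proof as similar to the real one. The closest earlier argument we know is Powell's [6, Chapter 9], which we describe from memory. Two of our ingredients are adapted from it: the linear estimate in Lemma 2, and the count showing that a recently inserted point must soon be replaced.

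The real proof also estimates the distance from each entering point to the nearby optimal point. It then converts that distance into a second-order estimate of the error. In the complex case, this route requires control of the angle as well as the point.

That part of the argument is absent here. We need to know only which neighborhood a node lies over. No angle is estimated, no stationarity equation is used for the iterates, and no Hessian in $(t,\alpha)$ or implicit function appears. Their place is taken by the completed square in Lemma 1 and by the reflection. Reflection is a familiar device in convex analysis, where it turns an upper bound into a lower bound.

## 9. Conclusion

Under Tang's four assumptions, an infinite run of the complex Remez algorithm converges quadratically in sweeps exactly when it does not stall. Positive weights exclude stalling, and so does the lexicographic rule. The rate follows from the one-sided bound (6), applied at an iterate and at its reflection in an earlier one.

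## References

1. G. B. Dantzig, A. Orden & P. Wolfe, "The generalized simplex method for minimizing a linear form under linear inequality restraints," *Pacific J. Math.*, v. 5, 1955, pp. 183–195.
2. B. Fischer & J. Modersitzki, "An algorithm for complex linear approximation based on semi-infinite programming," *Numer. Algorithms*, v. 5, 1993, pp. 287–297.
3. J. A. J. Hall & K. I. M. McKinnon, "The simplest examples where the simplex method cycles and conditions where EXPAND fails to prevent cycling," arXiv:math/0012242.
4. L. A. Hübner & O. Rubin, "Computing Chebyshev polynomials using the complex Remez algorithm," arXiv:2405.05067 (first version by O. Rubin, 2024).
5. P. J. Laurent & C. Carasso, "An algorithm of successive minimization in convex programming," *RAIRO Anal. Numér.*, v. 12, 1978, pp. 377–400.
6. M. J. D. Powell, *Approximation Theory and Methods*, Cambridge Univ. Press, Cambridge, 1981.
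7. P. T. P. Tang, *Chebyshev Approximation on the Complex Plane*, Ph.D. thesis, University of California at Berkeley, 1987.
8. P. T. P. Tang, "A fast algorithm for linear complex Chebyshev approximations," *Math. Comp.*, v. 51, 1988, pp. 721–739.
9. L. Veidinger, "On the numerical determination of the best approximation in the Chebyshev sense," *Numer. Math.*, v. 2, 1960, pp. 99–105.
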